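# Probabilistic Exponential Integrators by Variation of Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic exponential integrators solve semi-linear differential equations by Kalman filtering with an integrated Ornstein–Uhlenbeck prior. Bosch, Hennig and Tronarp showed that, with a once-integrated prior, the filtering mean is the exponential trapezoidal rule in predict-evaluate-correct mode. Their proof computes the transition matrices of the prior and the block structure of the filter covariances. We give a short proof that needs neither. Under the prior, the quantity that the filter observes is a Wiener process, so a solver step is described by a single variation-of-constants formula. Its expectation is the predictor, and its covariance with the observation gives the corrector. The same formula yields the posterior covariance, and the same Wiener process shows that smoothing has no effect at the grid points.

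## 1 Introduction

Many stiff ordinary differential equations (ODEs) split into a fast linear part and a milder non-linear part. *Exponential integrators* exploit this by inserting a polynomial approximation of the non-linear part into the variation-of-constants formula [4, 6]. *ODE filters* have a different origin: they condition a Gauss–Markov process on the ODE at finitely many points and return a distribution over the solution [8, 10].

The *probabilistic exponential integrators* of Bosch, Hennig and Tronarp [3] connect the two families, and have since served as a stable baseline for other probabilistic solvers [2]. The central theorem of [3], its Proposition 2, identifies the mean of the lowest-order method with the exponential trapezoidal rule. It extends a result of Schober et al. [8, Proposition 1] on the ordinary trapezoidal rule. The only proof known to us is the original one [3, Appendix B]. It uses a formula for the transition matrix, two lemmas on block matrices, and an induction over both components of the mean.

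In this paper we prove the theorem directly from the stochastic differential equation of the prior, using ideas that are individually well known. A Wiener prior on an integrand produces the trapezoidal rule [9, 5]; see also [7, Section 2.3.4]. ODE filters reduce to Bayesian quadrature when the vector field does not depend on the state [10, Proposition 1]. Latent force models pass a Gaussian forcing through a linear ODE [1]. Closest to our argument, [3, Section 3.1] motivates its prior by treating the non-linearity, or one of its derivatives, as a Wiener process. We observe that this motivation is an exact statement about the quantity the filter conditions on, and that it can replace the matrix computations.

**Contributions** We give a short, self-contained proof of the equivalence theorem (Proposition 1), for any linear part, any non-linearity and any time grid. The argument also determines the covariance and the smoothing marginals (Proposition 2). For completeness we include the L-stability result of [3] (Proposition 3), whose original proof is already short.

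## 2 Semi-linear ODEs as a filtering problem

We recall the solver of [3]. It applies to initial value problems

$$
\dot y(t)=f(y(t),t)=Ly(t)+N(y(t),t),\qquad y(0)=y_0\in\mathbb R^d, \tag{1}
$$

on a grid $0=t_0<\dots<t_M$. The matrix $L\in\mathbb R^{d\times d}$ is arbitrary. When discussing a single step we write $h=t_{n+1}-t_n$, which may depend on $n$.

### 2.1 Integrated Ornstein–Uhlenbeck prior

For $q\ge1$, the state $Y=[Y^{(0)},\dots,Y^{(q)}]$ represents the solution and its first $q$ derivatives, and $E_i$ is the matrix with $E_iY=Y^{(i)}$. The prior is the $q$-times integrated Ornstein–Uhlenbeck process

$$
\mathrm dY^{(i)}=Y^{(i+1)}\,\mathrm dt\quad(0\le i<q),\qquad
\mathrm dY^{(q)}=LY^{(q)}\,\mathrm dt+\kappa\,\mathrm dW, \tag{2}
$$

where $W$ is a standard Wiener process in $\mathbb R^d$ and $\kappa\ne0$. The initial covariance is $\Sigma_0=0$, and the initial mean $\mu_0$ holds the exact value and derivatives of the solution. For $q=1$ this means

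$$
\mu_0=[\,y_0,\ Ly_0+N_0\,],\qquad N_0:=N(y_0,t_0). \tag{3}
$$

### 2.2 Gaussian inference

One step of the solver turns $\mathcal N(\mu_n,\Sigma_n)$ into $\mathcal N(\mu_{n+1},\Sigma_{n+1})$.

**Prediction** Run (2) from $Y(t_n)\sim\mathcal N(\mu_n,\Sigma_n)$, with Wiener increments independent of $Y(t_n)$. Denote the law of $Y(t_{n+1})$ by $\mathcal N(\mu_{n+1}^-,\Sigma_{n+1}^-)$.

**Linearization** Define the deterministic vectors

$$
\tilde y_{n+1}:=E_0\mu_{n+1}^-,\qquad N_{n+1}:=N(\tilde y_{n+1},t_{n+1}).
$$

The default linearization of [3], called `EKL`, expands $f$ around $\tilde y_{n+1}$ with $L$ in place of the Jacobian. That is, it replaces $f(y,t_{n+1})$ by $Ly+N_{n+1}$. The ODE at time $t_{n+1}$ then reads

$$
V(t_{n+1})=N_{n+1},\qquad\text{where}\quad V:=HY,\quad H:=E_1-LE_0. \tag{4}
$$

**Correction** Condition the predicted Gaussian on (4). With the gain

$$
K=\operatorname{Cov}\big(Y(t_{n+1}),V(t_{n+1})\big)\operatorname{Cov}\big(V(t_{n+1})\big)^{-1}
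=\Sigma_{n+1}^-H^\top\big(H\Sigma_{n+1}^-H^\top\big)^{-1},
$$

the conditional moments are

$$
\mu_{n+1}=\mu_{n+1}^-+K\big(N_{n+1}-\mathbb E\,V(t_{n+1})\big),\qquad
\Sigma_{n+1}=(I-KH)\Sigma_{n+1}^-. \tag{5}
$$

The estimate of the ODE solution is $y_{n+1}:=E_0\mu_{n+1}$.

**Smoothing** An optional backward pass keeps the vectors $N_k$ fixed and computes the law of $Y(t_n)$ given $V(t_k)=N_k$ for all $k=1,\dots,M$.

## 3 The solver step as a variation-of-constants formula

Exponential integrators are expressed through the functions $\varphi_0(z)=e^z$ and $\varphi_k(z)=\int_0^1e^{z(1-\tau)}\frac{\tau^{k-1}}{(k-1)!}\,\mathrm d\tau$ for $k\ge1$. We need only their definition, which after substituting $s=h\tau$ reads

$$
h\varphi_1(Lh)=\int_0^he^{L(h-s)}\,\mathrm ds,\qquad
h^2\varphi_2(Lh)=\int_0^he^{L(h-s)}\,s\,\mathrm ds. \tag{6}
$$

### 3.1 Recovering the exponential trapezoidal rule

The following is Proposition 2 of [3], stated with variable steps and time-dependent $N$.

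**Proposition 1** (The filtering mean is the exponential trapezoidal rule). *Let $q=1$. Every step of the solver is well defined, and with $\tilde y_0=y_0$ and $N_n=N(\tilde y_n,t_n)$ its predicted and corrected means satisfy*

$$
\tilde y_{n+1}=\varphi_0(Lh)\,y_n+h\varphi_1(Lh)\,N_n, \tag{7a}
$$

$$
y_{n+1}=\varphi_0(Lh)\,y_n+h\varphi_1(Lh)\,N_n+h^2\varphi_2(Lh)\,\frac{N_{n+1}-N_n}{h}. \tag{7b}
$$

*This is the exponential trapezoidal rule in predict-evaluate-correct mode, with an exponential Euler predictor.*

Appendix A contains the proof. The point is that the drift terms in $V=Y^{(1)}-LY^{(0)}$ cancel, so the prior can be written as

$$
\dot Y^{(0)}=LY^{(0)}+V,\qquad \mathrm dV=\kappa\,\mathrm dW.
$$

This is the ODE (1) with a Wiener process in place of $N$, and by (4) the filter observes that process directly.

*Remark 1* (Why this predictor and this corrector appear). A Wiener process known at the left end of an interval has constant mean on that interval. Once the right end is known too, its mean is the linear interpolant. These are the two approximations of $N$ from which the exponential Euler and trapezoidal formulas are classically derived [4, 6].

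*Remark 2* (Comparison with the original proof). The table lists the steps of [3, Appendices A and B] and what becomes of them here.

| Step in [3] | Here |
|---|---|
| Block formula for the transition matrix $\Phi$, by Van Loan's theorem | Not needed |
| Block formula for the process noise covariance $Q$ | Not needed |
| Evaluation of $H\Phi$, $QH^\top$ and $HQH^\top$ by recurrences for $\varphi_k$ | $\mathrm dV=\kappa\,\mathrm dW$ and variation of constants |
| Factorization of $\Sigma_n$, to remove it from the gain | Independence of Wiener increments from the past |
| Expansion of the predicted mean and the residual | One expectation |
| Verification of the derivative component of $\mu_{n+1}$ | Not needed |

Both proofs use the fact that a quantity observed without noise is known exactly afterwards.

### 3.2 Posterior covariance and smoothing

The equivalence in [3] concerns the filtering mean. The representation above also gives its uncertainty, and shows that (7) describes the smoothing mean as well.

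**Proposition 2** (Covariance and smoothing marginals). *Let $q=1$ and $P_n:=E_0\Sigma_nE_0^\top$. Then $P_0=0$ and*

$$
P_{n+1}=e^{Lh}P_ne^{L^\top h}
+\kappa^2\int_0^h\!\!\int_0^h\Big(\min(s,r)-\frac{sr}{h}\Big)e^{L(h-s)}e^{L^\top(h-r)}\,\mathrm ds\,\mathrm dr. \tag{8}
$$

*At each grid point, the smoothing marginal equals the filtering marginal $\mathcal N(\mu_n,\Sigma_n)$.*

See Appendix B for the proof. The scalar kernel in (8) is the covariance of a Brownian bridge. For $L=0$, each step adds $\kappa^2h^3I/12$.

### 3.3 L-stability for priors of any order

Suppose that a method applied to $\dot y=\lambda y$ yields $y_{n+1}=R(h\lambda)y_n$. It is *L-stable* if $|R(z)|<1$ for $\operatorname{Re}z<0$ and $R(z)\to0$ as $\operatorname{Re}z\to-\infty$.

**Proposition 3** (L-stability [3, Proposition 3]). *Let $q\ge1$. If $N\equiv0$, then $y_n=e^{Lt_n}y_0$ for all $n$. In particular, the solver is L-stable.*

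The proof in Appendix C follows the idea of [3] and spells out the correction step.

## 4 Limitations

**Order and linearization** As in [3], the equivalence concerns $q=1$ and the `EKL` linearization. For $q>1$, the process $V$ is an integrated Wiener process whose derivatives are unobserved, so earlier steps influence the gain. Under other linearizations, the observed quantity is in general not $V$.

**Exact transitions** We analyze the filter with the exact transition law of (2), as does the original proof. The implementation in [3] approximates the process noise covariance by quadrature, which can change the weight in the corrector.

## 5 Conclusion

With a once-integrated Ornstein–Uhlenbeck prior, the probabilistic exponential integrator observes a Wiener process that drives a linear ODE. Its equivalence to the exponential trapezoidal rule therefore follows from one expectation and one covariance in the variation-of-constants formula.

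---

# Appendix

## A Proof of Proposition 1: The exponential trapezoidal rule

*Proof.* By (2), the process $V=Y^{(1)}-LY^{(0)}$ satisfies

$$
\mathrm dV=\big(LY^{(1)}\,\mathrm dt+\kappa\,\mathrm dW\big)-LY^{(1)}\,\mathrm dt=\kappa\,\mathrm dW.
$$

Consider the step that starts from $Y(t_n)\sim\mathcal N(\mu_n,\Sigma_n)$. We have $V(t_n)=N_n$ almost surely. For $n=0$ this is (3), and for $n>0$ it is what the previous step conditioned on. (In terms of (5), $HK=I$ gives $H\mu_n=N_n$ and $H\Sigma_n=0$.) Hence

$$
V(t_n+s)=N_n+w(s),\qquad w(s):=\kappa\big(W(t_n+s)-W(t_n)\big),
$$

where $w$ is centered, independent of $Y(t_n)$, and has $\operatorname{Cov}(w(s),w(h))=\kappa^2sI$ for $0\le s\le h$. Since $\dot Y^{(0)}=Y^{(1)}=LY^{(0)}+V$, variation of constants along each path gives

$$
Y^{(0)}(t_{n+1})=e^{Lh}Y^{(0)}(t_n)+\int_0^he^{L(h-s)}\big(N_n+w(s)\big)\,\mathrm ds. \tag{9}
$$

By (6), the expectation of (9) is (7a).

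The observed quantity $V(t_{n+1})=N_n+w(h)$ has mean $N_n$ and invertible covariance $\kappa^2hI$, so the correction is well defined. By (9) and (6),

$$
\operatorname{Cov}\big(Y^{(0)}(t_{n+1}),V(t_{n+1})\big)=\kappa^2\int_0^he^{L(h-s)}\,s\,\mathrm ds=\kappa^2h^2\varphi_2(Lh). \tag{10}
$$

The first block of the mean update (5) is therefore

$$
y_{n+1}=\tilde y_{n+1}+\kappa^2h^2\varphi_2(Lh)\,(\kappa^2h)^{-1}(N_{n+1}-N_n),
$$

which is (7b). ∎

## B Proof of Proposition 2: Covariance and smoothing marginals

*Proof.* The two terms in (9) are independent, and $\operatorname{Cov}(w(s),w(r))=\kappa^2\min(s,r)I$. So the predicted covariance of $Y^{(0)}(t_{n+1})$ is

$$
e^{Lh}P_ne^{L^\top h}+\kappa^2\int_0^h\!\!\int_0^h\min(s,r)\,e^{L(h-s)}e^{L^\top(h-r)}\,\mathrm ds\,\mathrm dr.
$$

The update (5) subtracts $CC^\top/(\kappa^2h)$, where $C$ is the matrix in (10). Writing $C$ in its integral form gives (8).

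With the vectors $N_k$ fixed, the data $V(t_k)=N_k$ for $1\le k\le m$ are equivalent to

$$
\kappa\big(W(t_k)-W(t_{k-1})\big)=N_k-N_{k-1},\qquad 1\le k\le m.
$$

At time $t_n$, the filter conditions the prior on these equations with $m=n$, and the smoother does so with $m=M$. The increments with $k>n$ are independent of the path of $W$ up to $t_n$, which determines both $Y(t_n)$ and the earlier increments. The two conditional laws of $Y(t_n)$ therefore agree. ∎

## C Proof of Proposition 3: L-stability

*Proof.* We first check that the gain exists. The $(q-1)$-th derivative of $V$ is $Y^{(q)}-LY^{(q-1)}$, whose differential is $\kappa\,\mathrm dW$. Thus $V(t_{n+1})$ is a linear function of $Y(t_n)$ plus the independent term

$$
\kappa\int_{t_n}^{t_{n+1}}\frac{(t_{n+1}-s)^{q-1}}{(q-1)!}\,\mathrm dW(s),
$$

whose covariance is a positive multiple of $I$.

Now let $N\equiv0$ and set $u(t):=[e^{Lt}y_0,\,Le^{Lt}y_0,\,\dots,\,L^qe^{Lt}y_0]$. This curve solves (2) without the noise term, and it satisfies $u(0)=\mu_0$ and $Hu\equiv0$. If $\mu_n=u(t_n)$, then $\mu_{n+1}^-=u(t_{n+1})$, and so $\mathbb E\,V(t_{n+1})=0=N_{n+1}$. By (5), $\mu_{n+1}=u(t_{n+1})$. Induction gives $y_n=e^{Lt_n}y_0$.

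For the test equation, $L$ is multiplication by $\lambda$ on $\mathbb C\cong\mathbb R^2$, so $R(z)=e^z$. Both conditions for L-stability follow from $|e^z|=e^{\operatorname{Re}z}$. ∎
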